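# Necessary and sufficient conditions for robust reliable control of 2D discrete switched systems with state delays and site-varying uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies robust reliable stabilization of uncertain 2D discrete switched Roesser systems with state delays. Huang and Xiang gave sufficient linear matrix inequalities (LMIs) for this problem, together with the average dwell time bound $\tau_a>\ln\mu/(-\ln\alpha)$. Here the norm-bounded uncertainties and the actuator failures may change from site to site, and stability is required uniformly. First, when the delays may also change from site to site, we prove that a causal controller, linear or not, achieves exponential stability for a given average dwell time and chatter bound if and only if one member of an explicit family of linear programs is feasible. For prescribed static gains and delays $d_h(i)$, $d_v(j)$, the same programs give an exact stability test. Then we determine when the dwell time bound is exact. Under a rank condition on the uncertainty, suppose that a decay rate below one is attainable for each chatter bound separately. For large $L$, a program of order $L$ then yields one controller that attains this rate for all chatter bounds, up to a factor $\exp(O(\ln L/L))$. Without the rank condition, the bound describes exactly the dwell times for which such stabilizability survives a small enlargement of the uncertainty. The size of the programs grows at least exponentially with $L^2$. Finally, the design stabilizes under arbitrary switching a system that no linear controller stabilizes under any dwell time.

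**Keywords:** 2D discrete systems; switched systems; state delays; reliable control; average dwell time; converse theorems

## 1. Introduction

Two-dimensional (2D) systems describe processes in which information travels in two directions, as in image filtering and repetitive control. For a single shift-invariant 2D model, stability is characterized by exact LMI conditions [2-4]. These conditions rest on a frequency-domain description, which is lost when the coefficients vary from site to site.

Switched systems are commonly studied through the average dwell time [5]. If a Lyapunov function contracts by $\alpha<1$ at each step and grows by at most $\mu$ at each switch, then stability holds for $\tau_a>\ln\mu/(-\ln\alpha)$, whatever the chatter bound. For systems with one independent variable there is also a converse theory; see [6, 7] for feedback stabilization. Della Rossa and Tanwani [8] proved that, for continuous-time systems without control, the Lyapunov inequalities of [5] are equivalent to a trajectory estimate with a fixed growth factor per switch. That estimate is the hypothesis of their converse theorem.

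For 2D switched systems, Huang and Xiang [1, Theorem 1] treated norm-bounded uncertainties, varying delays and actuator failures together. Their LMIs give static gains that are stabilizing under the above dwell time bound. Later work covers asynchronous switching [9], positive systems [10], Fornasini–Marchesini models [11], mode-dependent average dwell time [12] and event-triggered control [13]. As far as we know, all available design conditions for the model of [1] are only sufficient. When they fail, one cannot tell whether the cause is the plant, the Lyapunov functional, the controller structure or the form of the dwell time bound.

In this paper we replace the conditions of [1] by necessary and sufficient ones, for uncertainties and failures that may vary from site to site.

- Theorem 1 characterizes stabilizability by arbitrary causal controllers through linear programs, when the delays may also vary from site to site. It also characterizes the stabilizing static gains for the delays $d_h(i)$, $d_v(j)$ of [1].
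- Theorem 2 shows, under a rank condition, that the form $\tau_a>\ln\mu/(-\ln\alpha)$ loses no decay rate attainable for all chatter bounds, even if the competing controller is redesigned for each chatter bound. The estimate with a fixed factor per switch is thus derived rather than assumed, and the error at order $L$ is explicit.
- Theorem 3 gives the corresponding equivalence without the rank condition.

Several ingredients are borrowed. Inputs indexed by vertex sequences come from polytopic and min-max control [14, 15]. The realization of a controller from truncated responses follows system level synthesis [16], which was combined with a choice of parameters consistent with the data in [17]. The proof of Theorem 2 uses the virtual queue method [18]. The fact that nonlinear feedback can outperform linear feedback under time-varying uncertainty is due to Blanchini and Megretski [19].

Section 2 states the problem. Section 3 contains the stability estimates, the controller design and the converse results. Section 4 gives two examples, and Section 5 concludes.

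**Notations**: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries of a vector. For matrices, both denote the induced norms. The standard basis of $R^n$ is $e_1,\dots,e_n$, and $Z_+$ is the set of nonnegative integers. A site is a point $p=(i,j)\in Z_+^2$, and $|p|=i+j$. We write $q\preceq p$ if $p-q\in Z_+^2$, and $q\prec p$ if in addition $q\ne p$. Further, $\mathbf h=(1,0)$ and $\mathbf v=(0,1)$. The letter $c$ denotes constants that may change from line to line and do not depend on the trajectory.

## 2. Problem formulation and preliminaries

Consider the Roesser system

$$y(p):=\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=\hat A^kx(p)+\hat A_d^kx_d(p)+B^k\Omega^ku(p),\qquad k=\sigma(i+j),\tag{1}$$

where $x^h\in R^{n_1}$, $x^v\in R^{n_2}$, $n_1,n_2\ge1$, $n=n_1+n_2$, $u\in R^{n_u}$, $\sigma:Z_+\to\{1,\dots,N\}$, and

$$x(p)=\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix},\qquad x_d(p)=\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix},$$

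$$\hat A^k=A^k+H^kFE^k,\qquad \hat A_d^k=A_d^k+H^kFE_d^k,\qquad \Omega^k=\Omega_L^k+(\Omega_H^k-\Omega_L^k)\,diag\{\omega\}.$$

The diagonal matrices $0\le\Omega_L^k\le\Omega_H^k$ bound the actuator failures. The parameter $\theta(p)=(F,\omega,d_h,d_v)$ at site $p$ is not measured. It belongs to the set $\Theta$ given by

$$\|F\|\le1,\qquad \omega\in[0,1]^{n_u},\qquad d_{hL}\le d_h\le d_{hH},\qquad d_{vL}\le d_v\le d_{vH},\tag{2}$$

with nonnegative integer delays.

The boundary data are the values $x^h(i,m)$, $-d_{hH}\le i\le0$, and $x^v(m,j)$, $-d_{vH}\le j\le0$, for $m\in Z_+$. For fixed $m$, let $b_m$ be the sum of their norms $\|\cdot\|_1$.

**Definition 1** Let $N_\sigma(m,D)$ be the number of instants $t$ with $m<t\le D$ and $\sigma(t)\ne\sigma(t-1)$. The class $\mathcal S(\tau_a,N_0)$ of signals with average dwell time $\tau_a$ and chatter bound $N_0$ is defined by

$$N_\sigma(m,D)\le N_0+(D-m)/\tau_a\qquad(0\le m\le D).\tag{3}$$

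The class of all signals is $\mathcal S_{\rm all}$. A nonempty class $\mathcal S$ is shift-invariant if $\sigma\in\mathcal S$ implies $\sigma(\cdot+1)\in\mathcal S$. Both classes above are shift-invariant.

**Definition 2** For $\alpha>0$ and $\mu\ge1$ put $\pi(m,D)=\alpha^{D-m}\mu^{N_\sigma(m,D)}$. A closed loop is $(\alpha,\mu)$-bounded on $\mathcal S$ if there is $c$ such that

$$\sum_{|p|=D}\|x(p)\|_1\le c\sum_{m=0}^D\pi(m,D)\,b_m\tag{4}$$

for all $D$, all $\sigma\in\mathcal S$, all admissible parameters and all boundary data. It has rate $\beta$ on $\mathcal S$ if it is $(\beta,1)$-bounded there. It is exponentially stable on $\mathcal S$ if it has a rate $\beta<1$.

**Definition 3** A controller is causal if $u(p)$ is a function of $p$, the boundary data, the modes $\sigma(0),\dots,\sigma(|p|)$ and the earlier updates $y(q)$, $q\prec p$.

No linearity, continuity or bound on the memory is required. The available information includes $x(q)$ for all $q\preceq p$. By induction, for fixed boundary data, $y(p)$ depends only on $\sigma(0),\dots,\sigma(|p|)$ and on $\theta(q)$, $q\preceq p$. The same holds for $u(p)$ with $q\prec p$.

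We treat two problems in parallel.

**Problem D (dynamic feedback).** Every causal controller is admissible, and so is every map $\theta:Z_+^2\to\Theta$.

**Problem S (static feedback).** Gains $K^k$ are given, and the only admissible controller is $u(p)=K^{\sigma(|p|)}x(p)$. A map $\theta:Z_+^2\to\Theta$ is admissible if $d_h$ depends only on $i$ and $d_v$ only on $j$, as in [1].

**Remark 1** A solution of Problem D also works for delays $d_h(i)$, $d_v(j)$. Necessity in Problem D refers to site-dependent delays; for constant delays the two models coincide. In both problems the failures may vary with the site. They vary with $i+j$ in the example of [1].

**Remark 2** The left side of (4) lies between $(\sum_{|p|=D}\|x(p)\|^2)^{1/2}$ and $\sqrt{n(D+1)}$ times this number. Our converse proofs use (4) only when $x(0,0)=e_r$ and all other boundary data vanish. They therefore apply also to uniform stability in the quadratic sense of [1], with an arbitrarily small increase of the rate.

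We now express (1) in terms of $y$. Let $\bar d=1+\max\{d_{hH},d_{vH}\}$ and $\mathcal J=\{t\mathbf h,t\mathbf v:1\le t\le\bar d\}$, and set $y=0$ outside $Z_+^2$. Then

$$y(p)=\sum_{s\in\mathcal J}\mathcal A_s^k(\theta(p))\,y(p-s)+\mathcal B^k(\theta(p))\,u(p)+g(p),\qquad k=\sigma(|p|).\tag{5}$$

Here $\mathcal B^k=B^k\Omega^k$ and, with $\Pi_h=diag\{I_{n_1},0\}$ and $\Pi_v=I-\Pi_h$,

$$\mathcal A_s^k=\hat A^k\big(1_{s=\mathbf h}\Pi_h+1_{s=\mathbf v}\Pi_v\big)+\hat A_d^k\big(1_{s=(1+d_h)\mathbf h}\Pi_h+1_{s=(1+d_v)\mathbf v}\Pi_v\big).$$

The term $g(p)$ is the part of $\hat A^kx(p)+\hat A_d^kx_d(p)$ that comes from boundary data. Hence

$$\sum_{|p|=m}\|g(p)\|_1\le c\sum_{m-\bar d<t\le m}b_t,\tag{6}$$

where $b_t=0$ for $t<0$. In Problem S we absorb $B^k\Omega^kK^k$ into $\hat A^k$ and put $\mathcal B^k=0$. In both problems, $\mathcal A_s^k$ and $\mathcal B^k$ are affine in $(F,\omega)$ for fixed delays. Let

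$$a=\max\Big\{1,\ \sum_{s\in\mathcal J}\ \max_{k,\ \theta\in\Theta}\|\mathcal A_s^k(\theta)\|_1\Big\}.$$

The following rank condition is used only in Section 3.3.

**Assumption 1** For every $k$, the matrix $H^k$ has full row rank, and $E^kx+E_d^kx'=0$ implies $x=0$.

**Lemma 1** Under Assumption 1 there is $\varepsilon\in(0,1)$ such that, for all $k,r,x,x'$, some $F$ with $\|F\|\le1$ satisfies

$$H^kF(E^kx+E_d^kx')=\varepsilon\|x\|_1e_r.\tag{7}$$

**Proof** Let $\zeta=E^kx+E_d^kx'$. By assumption $x$ is a linear function of $\zeta$, so $\|x\|_1\le c\|\zeta\|$. Let $G^k$ be a right inverse of $H^k$. Take $F=\varepsilon\|x\|_1G^ke_r\zeta^T/\|\zeta\|^2$, or $F=0$ if $\zeta=0$. Then (7) holds, and $\|F\|\le\varepsilon c\|G^k\|\le1$ for small $\varepsilon$. ∎

## 3. Main results

Every statement in this section applies to both problems. Throughout, $0<\alpha\le1$, $\mu\ge1$, and $\mathcal S$ is shift-invariant.

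### 3.1 Stability analysis

For an order $L\ge\bar d$ let $T=\{z\in Z_+^2:1\le|z|\le L\}$. This triangle has $M=L(L+3)/2$ sites. Fix any finite set of matrices $\mathcal F=-\mathcal F$ with

$$\{F:\|F\|\le1\}\subset{\rm conv}\,\mathcal F\subset\{F:\|F\|\le1+1/M\}.$$

Let $\mathcal V$ be the finite set of $(F,\omega,d_h,d_v)$ with $F\in\mathcal F$, $\omega\in\{0,1\}^{n_u}$ and delays as in (2). A *pattern* is a map $\nu:T\to\mathcal V$. In Problem S we require that its $d_h$ depends only on the first coordinate and its $d_v$ only on the second. A *word* is a sequence $w=(\sigma(0),\dots,\sigma(L))$ with $\sigma\in\mathcal S$, and $\pi_w$ is the corresponding weight from Definition 2.

The unknowns are matrices $Y(z)=Y(z;w,\nu)\in R^{n\times n}$ and $U(z)=U(z;w,\nu)\in R^{n_u\times n}$, $z\in T$. Their residual is

$$R(z)=\sum_{s\in\mathcal J}\mathcal A_s^{w(|z|)}(\nu(z))\,Y(z-s)+\mathcal B^{w(|z|)}(\nu(z))\,U(z)-Y(z).\tag{8}$$

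The program $\mathcal P_L(\alpha,\mu,\mathcal S)$ consists of three conditions.

**(C1)** $Y(0)=I$, and $Y(z)=0$ if $z\notin Z_+^2$ or $|z|>L-\bar d$.

**(C2)** $Y(z)$ depends only on $w(0),\dots,w(|z|)$ and on $\nu(z')$, $z'\preceq z$. The same holds for $U(z)$ with $z'\prec z$.

**(C3)** For every word, every pattern and $r=1,\dots,n$,

$$\sum_{z\in T}\frac{\|R(z)e_r\|_1}{\pi_w(0,|z|)}\le1.\tag{9}$$

Condition (C2) only identifies certain unknowns with each other. With slack variables for the absolute values in (9), $\mathcal P_L$ is a finite linear feasibility program. In Problem S the matrices $U$ play no role.

Take a solution, a signal $\sigma\in\mathcal S$ and, for each site $p$, a probability vector $\lambda(p)$ on $\mathcal V$. In Problem S, $\lambda(p)$ is to be concentrated on the actual delays. Let $\bar{\mathcal A}_s(p)$ and $\bar{\mathcal B}(p)$ be the means of $\mathcal A_s^{\sigma(|p|)}$ and $\mathcal B^{\sigma(|p|)}$ under $\lambda(p)$.

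For a site $q$ and $z\in T$, let $\bar Y_q(z)$, $\bar U_q(z)$, $\bar R_q(z)$ be the means of $Y(z)$, $U(z)$, $R(z)$ when $w=(\sigma(|q|),\dots,\sigma(|q|+L))$ and the $\nu(z')$ are independent with laws $\lambda(q+z')$. Put $\bar Y_q(0)=I$, and let all other values outside $T$ be zero.

**Lemma 2** Suppose that $\mathcal P_L(\alpha,\mu,\mathcal S)$ is feasible and that, at every site,

$$u(p)=\sum_{q\prec p}\bar U_q(p-q)\xi(q),\qquad \xi(p)=y(p)-\sum_{q\prec p}\bar Y_q(p-q)\xi(q),\tag{10}$$

the first equation being omitted in Problem S. Define

$$\hat g(p)=y(p)-\sum_{s\in\mathcal J}\bar{\mathcal A}_s(p)y(p-s)-\bar{\mathcal B}(p)u(p).\tag{11}$$

Then, with $c$ independent of $\sigma$ and $\lambda$,

$$\sum_{|p|=D}\|y(p)\|_1\le c\sum_{|p|\le D}\pi(|p|,D)\|\hat g(p)\|_1.\tag{12}$$

**Proof** By (C2), $Y(z-s)$ and $U(z)$ do not depend on $\nu(z)$. Taking means in (8) therefore gives, for $p=q+z$ and $z\in T$,

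$$\sum_{s}\bar{\mathcal A}_s(p)\bar Y_q(z-s)+\bar{\mathcal B}(p)\bar U_q(z)=\bar Y_q(z)+\bar R_q(z).$$

For $|z|>L$ this identity also holds, since both sides vanish by (C1). By (10), $y(p)=\sum_{q\preceq p}\bar Y_q(p-q)\xi(q)$. Substitution into (11) yields

$$\xi(p)=\hat g(p)+\sum_{q\prec p}\bar R_q(p-q)\xi(q).\tag{13}$$

We have $\pi(0,|q|+|z|)=\pi(0,|q|)\pi_w(0,|z|)$. Hence (9) and the triangle inequality give

$$\sum_{z\in T}\frac{\|\bar R_q(z)\xi(q)\|_1}{\pi(0,|q|+|z|)}\le\frac{\|\xi(q)\|_1}{\pi(0,|q|)}.$$

Take norms in (13), divide by $\pi(0,|p|)$ and sum over $|p|\le D$. This gives

$$\sum_{|p|\le D}\frac{\|\xi(p)\|_1}{\pi(0,|p|)}\le\sum_{|p|\le D}\frac{\|\hat g(p)\|_1}{\pi(0,|p|)}+\sum_{|q|\le D-1}\frac{\|\xi(q)\|_1}{\pi(0,|q|)}.$$

Cancelling the last sum, we obtain

$$\sum_{|p|=D}\|\xi(p)\|_1\le\sum_{|p|\le D}\pi(|p|,D)\|\hat g(p)\|_1.$$

The matrices $\bar Y_q(z)$ are uniformly bounded and vanish for $|z|>L$. Also $\pi(m,D)\ge\alpha^L$ for $D-L\le m\le D$. This proves (12). ∎

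The next lemma produces solutions of the program. For a pattern $\nu$, let $\nu^\circ$ be obtained by dividing every $F$-component by $1+1/M$, so that $\nu^\circ(z)\in\Theta$. Call $(Y^\circ,U^\circ)$ an *exact response* if it satisfies (C2), $Y^\circ(0)=I$, $Y^\circ=0$ outside $Z_+^2$, and

$$Y^\circ(z)=\sum_s\mathcal A_s^{w(|z|)}(\nu^\circ(z))Y^\circ(z-s)+\mathcal B^{w(|z|)}(\nu^\circ(z))U^\circ(z)\qquad(z\in T).\tag{14}$$

**Lemma 3** Let $L\ge2\bar d$. Suppose that an exact response satisfies, for all $w,\nu,r$,

$$\|Y^\circ(z)e_r\|_1\le\frac{\alpha^{\bar d}\,\pi_w(0,|z|)}{3a\bar dL}\qquad(L-2\bar d<|z|\le L-\bar d).\tag{15}$$

Then $\mathcal P_L(\alpha,\mu,\mathcal S)$ is feasible.

**Proof** Let $(Y',U')$ equal $(Y^\circ,U^\circ)$ for $|z|\le L-\bar d$ and zero otherwise. Let $R'$ be its residual (8), with the coefficients evaluated at $\nu^\circ$. Then $R'(z)=0$ for $|z|\le L-\bar d$.

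For the other $z\in T$ we have $R'(z)=\sum_s\mathcal A_sY'(z-s)$, and only arguments $z-s$ in the range of (15) contribute. There are at most $\bar dL$ such sites, and $\pi_w(0,|z|)\ge\alpha^{\bar d}\pi_w(0,|z-s|)$. Thus the left side of (9), computed for $R'$, is at most $1/3$.

It remains to pass from $\nu^\circ$ to $\nu$. Put $\gamma(1)=1+1/(2M)$ and $\gamma(-1)=-1/(2M)$, so that

$$\gamma(1)+\gamma(-1)=1,\qquad \gamma(1)-\gamma(-1)=|\gamma(1)|+|\gamma(-1)|=1+1/M.$$

For $\varsigma\in\{\pm1\}^T$, let $\varsigma\nu$ be the pattern whose $F$-component at $z$ is multiplied by $\varsigma(z)$. Let $\Gamma(\varsigma)=\prod_{z\in T}\gamma(\varsigma(z))$, and define

$$Y(z;w,\nu)=\sum_\varsigma\Gamma(\varsigma)Y'(z;w,\varsigma\nu),\qquad U(z;w,\nu)=\sum_\varsigma\Gamma(\varsigma)U'(z;w,\varsigma\nu).$$

Conditions (C1) and (C2) are inherited. Since the coefficients are affine in $F$, their $\gamma$-weighted sum at $\pm F/(1+1/M)$ equals their value at $F$. Moreover, $Y'(z-s)$ and $U'(z)$ do not depend on $\varsigma(z)$. Summing first over $\varsigma(z)$, we find

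$$R(z;w,\nu)=\sum_\varsigma\Gamma(\varsigma)R'(z;w,\varsigma\nu).$$

The left side of (9) is therefore at most $(1+1/M)^M/3<1$. ∎

### 3.2 Robust reliable controller design

In Problem D, a solution of $\mathcal P_L$ defines the following controller. At site $p$:

1. Apply the input $u(p)$ given by (10).
2. After observing $y(p)$, choose $\lambda(p)$ to minimize $\|\hat g(p)\|_1$ in (11), with a fixed rule for ties.
3. Compute $\xi(p)$ from (10), and store $\lambda(p)$ and $\xi(p)$.

By (C2), step 1 uses $\lambda(q)$ only for $q\prec p$, step 3 uses it only for $q\preceq p$, and no future mode is needed. The controller is therefore well defined and causal. It uses only sites $q\preceq p$ with $|p-q|\le L$. Step 2 is a linear program, and it makes the controller nonlinear in general.

**Theorem 1** Consider Problem D or Problem S.

**(a)** If $\mathcal P_L(\alpha,\mu,\mathcal S)$ is feasible, then the closed loop is $(\alpha,\mu)$-bounded on $\mathcal S$. The controller is the one above in Problem D and the given one in Problem S.

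**(b)** If some admissible controller makes the closed loop $(\alpha',\mu)$-bounded on $\mathcal S$ with $\alpha'<\alpha$, then $\mathcal P_L(\alpha,\mu,\mathcal S)$ is feasible for all sufficiently large $L$.

In particular, an admissible controller achieves exponential stability on $\mathcal S(\tau_a,N_0)$ if and only if $\mathcal P_L(\alpha,1,\mathcal S(\tau_a,N_0))$ is feasible for some $L$ and some $\alpha<1$.

**Proof** (a) The actual pair $(F,\omega)$ at $p$ lies in the convex hull of $\mathcal F\times\{0,1\}^{n_u}$. Hence some probability vector, concentrated on the actual delays, reproduces the actual coefficients of (5). For this vector, $\hat g(p)=g(p)$.

In Problem S we take it as $\lambda(p)$ and define $\xi$ by (10), for the analysis only. In Problem D, the minimization in step 2 gives $\|\hat g(p)\|_1\le\|g(p)\|_1$. In both cases Lemma 2 yields

$$\sum_{|p|=D}\|y(p)\|_1\le c\sum_{|p|\le D}\pi(|p|,D)\|g(p)\|_1.\tag{16}$$

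This argument is valid for an arbitrary additive term $g$ in (5). Now (4) follows from (6), (16) and

$$\sum_{|p|=D}\|x(p)\|_1\le b_D+\sum_{|p|=D-1}\|y(p)\|_1.$$

(b) Fix $w,\nu,r$. Let $o=\mathbf h$ if $r\le n_1$, and $o=\mathbf v$ otherwise. Run the given closed loop with $x(0,0)=e_r$ and all other boundary data zero. Use a signal in $\mathcal S$ that starts with $w(1),\dots,w(L)$, and admissible parameters with $\theta(p)=\nu^\circ(p+o)$ for $|p|<L$. Put $Y^\circ(0)=I$ and

$$Y^\circ(z)e_r=y(z-o),\qquad U^\circ(z)e_r=u(z-o)\qquad(z\in T),$$

both being zero when $z-o\notin Z_+^2$. Causality gives (C2).

If $z-o\in Z_+^2$, column $r$ of (14) is equation (5) at $z-o$. Indeed, the term containing $Y^\circ(0)e_r$ equals $g(z-o)$. If $z-o\notin Z_+^2$, then $z$ lies on the other axis and both sides vanish. Thus $(Y^\circ,U^\circ)$ is an exact response.

Applying (4) with $D=|z|$ gives

$$\|Y^\circ(z)e_r\|_1\le c\mu(\alpha'/\alpha)^{|z|}\pi_w(0,|z|).$$

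This implies (15) for all large $L$, and Lemma 3 applies. The last assertion is the case $\mu=1$. ∎

Write $\mathcal P_L(\alpha,\mu)$ for $\mathcal P_L(\alpha,\mu,\mathcal S_{\rm all})$. On $\mathcal S(\tau_a,N_0)$ we have $\pi(m,D)\le\mu^{N_0}(\alpha\mu^{1/\tau_a})^{D-m}$. A solution of $\mathcal P_L(\alpha,\mu)$ therefore gives one controller with rate $\alpha\mu^{1/\tau_a}$ for every chatter bound. For $\alpha<1$, this rate is below one exactly when

$$\tau_a>\frac{\ln\mu}{-\ln\alpha}.\tag{17}$$

**Remark 3** Theorem 1 covers the design of [1]. If the design there succeeds with constants $\alpha_0,\mu_0$, its conclusion is the estimate [1, (45)] for squared norms. By Remark 2 and part (b), $\mathcal P_L(\alpha,\sqrt{\mu_0})$ is then feasible in Problem S for every $\alpha\in(\sqrt{\alpha_0},1)$ and all large $L$. Every dwell time allowed in [1] thus satisfies (17) for a feasible program. The same holds in Problem D, because the functional of [1] contains only the delay bounds and its decrease is checked one site at a time.

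### 3.3 Exactness of the dwell time bound

We now start from stabilizability for a fixed chatter bound and derive feasibility of $\mathcal P_L(\alpha,\mu)$, which involves all switching signals. The proof converts infeasibility into one signal and one parameter field that defeat the given controller.

Fix an admissible controller and boundary data. A *history at* $p$ consists of $\sigma(0),\dots,\sigma(|p|-1)$ and the restriction of admissible parameters to the sites $q\prec p$. It determines $y(q)$ for $q\prec p$, and hence $x(p)$.

**Lemma 4** Let Assumption 1 hold, let $L\ge2\bar d$, and suppose that $\mathcal P_L(\alpha,\mu)$ is infeasible. Then every history at $p$ with $x(p)\ne0$ extends to a history at some $p'\succ p$ such that $\ell=|p'|-|p|$ lies in $[L-2\bar d+2,\,L]$ and

$$\|x(p')\|_1\ge\frac{\varepsilon\,\alpha^{\ell+\bar d-1}\mu^{\chi-1}}{6a\bar dL}\,\|x(p)\|_1.\tag{18}$$

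Here $\chi$ is the number of switches at the instants $|p|,\dots,|p'|-1$.

**Proof** Consider Problem D first. Given $w,\nu,r$, continue the history by $\sigma(|p|+t)=w(t)$, $0\le t\le L$, and $\theta(p+z)=\nu^\circ(z)$, $z\in T$. At $p$ use fixed values of $\omega,d_h,d_v$ and the uncertainty $\pm F$, where $F$ satisfies (7) for $k=w(0)$, $x=x(p)$ and $x'=x_d(p)$. Give all remaining sites a fixed parameter.

This defines two runs $(y_\pm,u_\pm)$. Put

$$Y^\circ(z)e_r=\frac{y_+(p+z)-y_-(p+z)}{2\varepsilon\|x(p)\|_1},\qquad U^\circ(z)e_r=\frac{u_+(p+z)-u_-(p+z)}{2\varepsilon\|x(p)\|_1}.\tag{19}$$

By causality, the runs agree outside $p+Z_+^2$, they have the same $u(p)$, and (C2) holds. By (7), $Y^\circ(0)=I$. At $p+z$ with $z\in T$, the two runs have the same coefficients and the same $g$, so subtraction gives (14). Hence (19) is an exact response. By Lemma 3, it violates (15) for some $w,\nu,r,z$.

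In Problem S, equation (14) determines $Y^\circ$ by itself, and Lemma 3 again gives a violation of (15). The horizontal delay of $\nu$ on the line $i=0$ and its vertical delay on the line $j=0$ do not affect $Y^\circ$, since they select values outside $Z_+^2$. Change these two delays to agree with the history wherever it prescribes them. The history prescribes no $d_h(i)$ or $d_v(j)$ with index beyond the corresponding coordinate of $p$. The history and the translated pattern therefore fit into one admissible parameter field. Using $\pm F$ at $p$ as before, we obtain two runs that satisfy the first formula of (19).

In either problem, one of the two runs satisfies

$$\|y(p+z)\|_1\ge\varepsilon\|x(p)\|_1\,\frac{\alpha^{\bar d}\pi_w(0,|z|)}{3a\bar dL}.$$

For $p'=p+z+\mathbf h$ or $p'=p+z+\mathbf v$, the norm $\|x(p')\|_1$ is at least half of this. Restrict that run to a history at $p'$. Then $\ell=|z|+1$ lies in the stated range. The word $w$ has at least $\chi-1$ switches up to time $|z|$, so $\pi_w(0,|z|)\ge\alpha^{\ell-1}\mu^{\chi-1}$. This gives (18). ∎

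**Theorem 2** Let Assumption 1 hold, with $\varepsilon$ as in Lemma 1. For $\tau_a\ge1$ and $L\ge2\bar d$ put

$$C_L=\ln(18a\bar dL)+(2\bar d+\tau_a)\ln\frac1\varepsilon,\qquad \delta_L=\frac{C_L}{L-2\bar d+2},\qquad N_L=\frac{\tau_aL^2}{2}\ln\frac1\varepsilon+3L.$$

Suppose that some admissible controller has rate $\beta_0$ on $\mathcal S(\tau_a,N_L)$, and let $\beta_0e^{\delta_L}<\beta<1$. Then $\mathcal P_L(\beta\mu^{-1/\tau_a},\mu)$ is feasible for some $\mu\in[1,\varepsilon^{-\tau_a}]$. Consequently, (17) holds with $\alpha=\beta\mu^{-1/\tau_a}$, and one admissible controller has rate $\beta$ on $\mathcal S(\tau_a,N_0)$ for every $N_0$.

**Proof** Use the given controller with $x(0,0)=e_1$ and all other boundary data zero.

Any history at $p$ can be extended without a switch so that

$$\|x(p+\mathbf h)\|_1\ge\varepsilon\|x(p)\|_1.\tag{20}$$

Indeed, $u(p)$ does not depend on $\theta(p)$, so one of the matrices $\pm F$ from (7), with $r=1$, achieves this. Repeating (20) under a constant signal shows that $\beta_0\ge\varepsilon$. Hence $\beta\ge\varepsilon$.

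Suppose that the program is infeasible for every $\mu\in[1,\varepsilon^{-\tau_a}]$. Starting from $p_0=(0,0)$ and $Q_0=0$, we construct histories at sites $p_0\prec p_1\prec\cdots$. At stage $\kappa$ put $\mu_\kappa=\exp(2Q_\kappa/L^2)$.

- If $\mu_\kappa<\varepsilon^{-\tau_a}$, apply Lemma 4 with $\mu=\mu_\kappa$ and $\alpha=\beta\mu_\kappa^{-1/\tau_a}$. Note that $\alpha\ge\varepsilon^2$.
- Otherwise apply (20) $L$ times, without switching.

Let $\ell_\kappa=|p_{\kappa+1}|-|p_\kappa|$, let $\chi_\kappa$ be the number of switches in the stage, and put

$$\Delta_\kappa=\chi_\kappa-\ell_\kappa/\tau_a,\qquad Q_{\kappa+1}=\max\{Q_\kappa+\Delta_\kappa,0\}.$$

Since $0\le\chi_\kappa\le\ell_\kappa\le L$ and $\tau_a\ge1$, we have $|\Delta_\kappa|\le L$. The histories are nested, so they are restrictions of one signal $\sigma$ and one admissible parameter field.

We first check that $\sigma\in\mathcal S(\tau_a,N_L)$. The number $Q_\kappa$ can increase only in a stage of the first kind. Hence

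$$0\le Q_\kappa\le\tfrac12\tau_aL^2\ln(1/\varepsilon)+L=N_L-2L.$$

As $\Delta_\kappa\le Q_{\kappa+1}-Q_\kappa$, the sum of the $\Delta_\kappa$ over consecutive stages is at most $N_L-2L$. An interval consists of consecutive complete stages and at most two incomplete ones, each with at most $L$ switches. This proves (3) with $N_0=N_L$.

Next, every stage satisfies

$$\ln\frac{\|x(p_{\kappa+1})\|_1}{\|x(p_\kappa)\|_1}\ge\ell_\kappa\ln\beta+\Delta_\kappa\ln\mu_\kappa-(C_L-1).\tag{21}$$

For a stage of the first kind, this follows from (18), using $\alpha^{\bar d-1}\ge\varepsilon^{2\bar d-2}$, $\mu_\kappa^{-1}\ge\varepsilon^{\tau_a}$ and $\ln3>1$. For a stage of the second kind, $\Delta_\kappa=-L/\tau_a$ and $\ln\mu_\kappa\ge\tau_a\ln(1/\varepsilon)$. The left side is then at least $L\ln\varepsilon\ge\Delta_\kappa\ln\mu_\kappa$, and the other two terms on the right are negative.

Finally, $Q_{\kappa+1}^2\le Q_\kappa^2+2Q_\kappa\Delta_\kappa+L^2$, that is,

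$$\Delta_\kappa\ln\mu_\kappa\ge\frac{Q_{\kappa+1}^2-Q_\kappa^2}{L^2}-1.$$

Sum (21) over the first $J$ stages and use $|p_J|\ge J(L-2\bar d+2)$. We obtain

$$\ln\|x(p_J)\|_1\ge|p_J|\ln\beta-JC_L\ge|p_J|(\ln\beta-\delta_L).$$

Since $\beta e^{-\delta_L}>\beta_0$, this contradicts $\|x(p_J)\|_1\le c\beta_0^{|p_J|}$ for large $J$. The program is therefore feasible for some $\mu$, and Theorem 1(a) gives the last assertion. ∎

Define

$$\beta^*(\tau_a)=\sup_{N_0}\ \inf\{\beta:\text{some admissible controller has rate }\beta\text{ on }\mathcal S(\tau_a,N_0)\}.$$

In Problem D, the controller in this definition may depend on $N_0$.

**Remark 4** Let $\beta_L(\tau_a)$ be the infimum of $\alpha\mu^{1/\tau_a}$ over the feasible programs $\mathcal P_L(\alpha,\mu)$. Under Assumption 1, for $\tau_a\ge1$ and $L\ge2\bar d$, Theorems 1 and 2 give

$$e^{-\delta_L}\min\{\beta_L(\tau_a),1\}\le\beta^*(\tau_a)\le\beta_L(\tau_a),\qquad \delta_L=O(\ln L/L).$$

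The programs of a fixed order thus bound the performance of every admissible controller from below.

To remove the rank condition, define the *$\eta$-enlargement* of (1), for $\eta>0$, by the replacements

$$H^k\to\begin{bmatrix}H^k&\eta I\end{bmatrix},\qquad E^k\to\begin{bmatrix}E^k\\\eta I\end{bmatrix},\qquad E_d^k\to\begin{bmatrix}E_d^k\\0\end{bmatrix}.$$

It satisfies Assumption 1. Padding $F$ with zeros shows that every trajectory of (1) is a trajectory of the enlargement.

**Theorem 3** For any system (1) and any $\tau_a\ge1$, the following statements are equivalent.

**(i)** There are $L$, $\alpha<1$ and $\mu\ge1$ such that $\mathcal P_L(\alpha,\mu)$ is feasible and (17) holds.

**(ii)** For some $\eta>0$, the $\eta$-enlargement satisfies $\beta^*(\tau_a)<1$.

Under Assumption 1, they are also equivalent to $\beta^*(\tau_a)<1$ for system (1) itself.

**Proof** Assume (ii). Apply Theorem 2, with $L$ large, and Theorem 1(a) to the enlargement. They give an admissible controller whose closed loop is $(\alpha',\mu)$-bounded on $\mathcal S_{\rm all}$, with $\alpha'\mu^{1/\tau_a}<1$. The same bound holds when this controller is applied to (1). Theorem 1(b), with $\alpha$ slightly larger than $\alpha'$, gives (i).

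Assume (i), and apply the controller of Theorem 1(a) to the enlargement with $\eta\le1$. The upper left block of the enlarged $F$ has norm at most one. A trajectory therefore solves (5) for the original system, with an additional additive term of norm at most $c\eta(\|x(p)\|_1+\|x_d(p)\|_1)$.

Put $\varphi_D=\sum_{|p|=D}\|y(p)\|_1/\pi(0,D)$. Since (16) holds for arbitrary additive terms,

$$\varphi_D\le c\sum_{m\le D}\frac{b_m}{\pi(0,m)}+c\eta\sum_{m<D}\varphi_m,$$

with $c$ independent of $\eta$. The discrete Gronwall inequality gives

$$\varphi_D\le c\sum_{m\le D}(1+c\eta)^{D-m}\frac{b_m}{\pi(0,m)}.$$

The enlarged closed loop is thus $((1+c\eta)\alpha,\mu)$-bounded on $\mathcal S_{\rm all}$. For small $\eta$ we have $(1+c\eta)\alpha\mu^{1/\tau_a}<1$, which proves (ii).

The last assertion follows from Remark 4. ∎

**Remark 5** In Problem D there are $|\mathcal V|^M$ patterns, with $M=L(L+3)/2$. Direct solution is therefore practical only for small orders or sparse responses. In Problem S the program is linear for given gains, and we do not claim that the search over static gains is convex.

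## 4. Numerical examples

**Example 1** This example lies beyond every design that produces a linear controller. The horizontal state consists of $\zeta\in R^2$ and scalars $\psi_1,\psi_2,\phi_h$. The vertical state consists of scalars $\psi_0,\phi_v$. A superscript $+$ denotes the next value of a variable in its own direction.

For each mode $k$, let $f_0^k,f_1^k,f_2^k\in R^2$ be unit vectors with sum zero. Consider

$$\zeta^+=F(0.98\,\phi+0.02\,\phi_d),\qquad \psi_l^+=\tfrac12(f_l^k)^T\zeta+\Omega u\quad(l=0,1,2),$$

$$\phi_h^+=\psi_2,\qquad \phi_v^+=\psi_0+\psi_1.$$

Here $\phi=\phi_h+\phi_v$ and $\phi_d=\phi_h(i-d_h,j)+\phi_v(i,j-d_v)$. The parameters satisfy $F\in R^{2\times1}$, $\|F\|\le1$, $\Omega\in[1/2,1]$ and $d_h,d_v\in\{0,1\}$.

*The program $\mathcal P_4(0.99,1)$ of Problem D is feasible.* We have $\bar d=2$ and $M=14$. Let $\mathcal F$ be the vertex set of a regular 12-gon circumscribed about the unit disc. Its radius is $\varrho=1/\cos(\pi/12)<1.036$.

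For given $\zeta$, order the numbers $(f_l^k)^T\zeta$ as $t_1\ge t_2\ge t_3$. They satisfy $(t_1-t_3)^2/3+t_2^2=\|\zeta\|^2$. With $u=-t_2/2$, the Cauchy–Schwarz inequality gives

$$\sum_l|\psi_l^+|=\tfrac12\big(t_1-t_3+(1-\Omega)|t_2|\big)\le\tfrac{\sqrt{13}}4\|\zeta\|.$$

Let each column of $Y$ follow its unit impulse along the chain $\psi\to\phi\to\zeta$ and stop at $\zeta$. This takes at most two steps, so (C1) holds, and $\|\zeta\|\le\varrho$. At the site receiving $\zeta$, use the input above; elsewhere put $U=0$. Then (C2) holds.

The residual consists of the resulting $\psi^+$ and at most one delayed term $0.02F$. Both occur at $|z|\le3$, and their total norm is at most

$$\varrho\big(\sqrt{13}/4+0.02\sqrt2\big)<0.965<0.99^3.$$

Thus (C3) holds. By Theorem 1, the system is reliably stabilized with rate $0.99$ under arbitrary switching.

*No linear controller stabilizes even one mode.* Fix a constant signal. Suppose that each $u(p)$ is a linear function of the boundary data and of all $y(q)$ with $|q|<|p|$. The coefficients may depend on $p$. Take $\Omega=1$, $d_h=d_v=0$, $\phi_h(0,0)=1$ and all other boundary data zero. Put $\Phi_m=\sum_{|p|=m}|\phi(p)|$, and read the indices of $f$ modulo 3.

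Suppose that $F$ has been chosen for $|p|<m$, and write $\phi_i=\phi(i,m-i)$, with $\phi_{-1}=0$. For $\kappa\in\{0,1,2\}$ and $\varsigma=\pm1$, choose

$$F(i,m-i)=\varsigma\,{\rm sgn}(\phi_i)f_{\kappa-i-1}.$$

At the site $(i,m+1-i)$ we then have $\zeta_i=\varsigma|\phi_{i-1}|f_{\kappa-i}$. Let $u_i$ be the input there. The equations give

$$\phi(i',m+3-i')=\sum_{l=0}^2\big(\tfrac12f_l^T\zeta_{i'-l}+u_{i'-l}\big),$$

where terms with index outside $0,\dots,m+1$ are zero. Multiply this by $\varsigma$ if $i'\equiv\kappa\pmod3$ and by $-\varsigma$ otherwise, and sum over $i'$. Since $f_0+f_1+f_2=0$, we get

$$\Phi_{m+3}\ge\varsigma\sum_i\big(f_{\kappa-i}^T\zeta_i-u_i\big)=\Phi_m-\varsigma\sum_iu_i.$$

Among the arguments of the $u_i$, only the $\zeta_i$ depend on $(\kappa,\varsigma)$. So $\sum_iu_i$ is a fixed affine function of them. Average $\varsigma\sum_iu_i$ over the six choices. The constant part cancels over $\varsigma$ and the linear part cancels over $\kappa$, so the average is zero.

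Some choice therefore gives $\Phi_{m+3}\ge\Phi_m$. By induction there is an admissible uncertainty with $\Phi_{3t}\ge1$ for all $t$. Constant signals belong to every class $\mathcal S(\tau_a,N_0)$, so no dwell time makes a linear controller stabilizing.

**Example 2** The rank condition cannot be omitted from Theorem 2. Let $n_1=2$, $n_2=1$,

$$A^1=diag\left\{\begin{bmatrix}0&4\\0&0\end{bmatrix},\,0.99\right\},\qquad A^2=diag\left\{\begin{bmatrix}0&0\\4&0\end{bmatrix},\,0.99\right\},$$

and let all other system matrices be zero. The horizontal state vanishes once the same mode acts twice in succession. For $\tau_a>1$, this happens within a number of steps bounded in terms of $\tau_a$ and $N_0$. Hence $\beta^*(\tau_a)=0.99$ for every $\tau_a>1$, and Theorem 1 certifies stability on each class $\mathcal S(\tau_a,N_0)$.

On the other hand, constant and alternating signals show that $(\alpha,\mu)$-boundedness on $\mathcal S_{\rm all}$ requires $\alpha\ge0.99$ and $\alpha\mu\ge4$. Condition (17) then forces $\tau_a>137$. By Theorem 3, for $1<\tau_a\le137$ every enlargement of the uncertainty, however small, has $\beta^*(\tau_a)\ge1$.

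## 5. Conclusions

We have given necessary and sufficient conditions for robust reliable control of 2D discrete switched systems with state delays and site-varying uncertainties and failures. A family of linear programs characterizes stabilizability by causal controllers under site-dependent delays, and stability under given static gains with delays $d_h(i)$, $d_v(j)$. Under a rank condition, the bound $\tau_a>\ln\mu/(-\ln\alpha)$ is exact for stabilization at a rate independent of the chatter bound, with an explicit error at each order. In general it characterizes such stabilization under a small enlargement of the uncertainty. Two questions are left open: how to reduce the size of the programs, and how to characterize dynamic feedback when the unknown delays are restricted to the form $d_h(i)$, $d_v(j)$.
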